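\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\mpc}{\textsf{MPC}}
\newcommand{\lcl}{\textsf{LCL}}
\newcommand{\local}{\textsf{LOCAL}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\dn}{\operatorname{down}}
\newcommand{\rt}{\operatorname{right}}
\newcommand{\jump}{\operatorname{jump}}
\newcommand{\ns}{\operatorname{ns}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\GG}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\result}[1]{\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}}

\title{Some \lcl{} Problems Have a Doubly Exponential Speedup over Locality in Massively Parallel Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

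\begin{document}
\maketitle

\begin{abstract}
Many $T$-round \local{} algorithms can be run in $O(\log T)$ rounds of low-space Massively Parallel Computation (\mpc), and conditional lower bounds for component-stable algorithms suggest that this is the limit. We show that it is not the limit for locally checkable labeling (\lcl) problems on general bounded-degree graphs. We construct an \lcl{} of \local{} complexity $\Theta(\sqrt n)$ that takes $O(\log\log n)$ \mpc{} rounds with linear global memory, and one of \local{} complexity $\Theta(\log n)$ that takes $O(\log\log\log n)$ rounds with global memory $O(n^{1+\delta})$. Both algorithms are deterministic and use local memory $O(n^\delta)$. The \local{} lower bounds hold with shared randomness, and even for non-signaling outcomes. Under the 1-vs-2 cycles conjecture, randomized component-stable algorithms need $\Omega(\log n)$ and $\Omega(\log\log n)$ rounds for these problems. This answers a question of Brandt, Latypov and Uitto on general graphs; for \lcl{}s on forests the randomized question remains open.

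Under the same conjecture, no larger speedup over non-signaling locality is possible: an \lcl{} with non-signaling locality $T(\cdot)$ needs $\Omega(\log T(\lfloor\log n/(\log\log n)^2\rfloor))$ rounds, whether or not the algorithm is stable. Both of our algorithms meet this bound. If labels may have $O(\log n)$ bits, the conditional gap between general and stable algorithms grows to $O(1)$ versus $\Theta(\log n)$, already on disjoint unions of paths.
\end{abstract}

\section{Introduction}

The Massively Parallel Computation (\mpc) model~\cite{KSV10,GSZ11} describes a cluster in which no machine can hold the whole input. Its graph algorithms are closely tied to those of the \local{} model~\cite{Lin92}. Graph exponentiation~\cite{LW10} doubles the radius that a node sees in each step, so a $T$-round distributed algorithm often becomes an $O(\log T)$-round parallel one.

Brandt, Latypov and Uitto~\cite{BLU21} began a systematic study of this relation for locally checkable labeling (\lcl) problems~\cite{NS95}. Their work and its extension~\cite{BBF22} give the exponential speedup for every \lcl{} on forests. The evidence that such a speedup is optimal covers only \emph{component-stable} algorithms, whose output on a connected component does not depend on the other components. Unstable algorithms were known to be faster for some problems that are not locally checkable, and \cite{BLU21} left open whether this can happen for an \lcl.

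We show that it can, by an exponential factor, even when the stable algorithm is randomized. We also determine how much of the connection to locality survives without stability.

\subsection{The \mpc{} Model}

The input is an $n$-node graph with distinct IDs from $\{1,\dots,n^3\}$. Each machine has \emph{local memory} of $O(n^\delta)$ words of $O(\log n)$ bits, for an arbitrary constant $\delta\in(0,1)$. In a round, each machine computes without restriction and then sends and receives messages that fit in its memory. The \emph{global memory} is the memory of all machines together. It is polynomial in $n$ unless we say otherwise.

Our lower bounds allow non-uniform algorithms that share a random seed and succeed with probability $2/3$. We charge every algorithm at least one round. Sorting and prefix sums take $O(1)$ deterministic rounds with linear global memory~\cite{Goo99,GSZ11}. We use them freely for lookups, aggregation and load balancing.

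\subsection{Locality and Component Stability}

Ghaffari, Kuhn and Uitto~\cite{GKU19} proved a lifting theorem, later revised by Czumaj, Davies and Parter~\cite{CDP21}. Assume that telling one cycle from two takes $\Omega(\log n)$ rounds. Then, under mild conditions, a $T$-round lower bound in \local{} with shared randomness gives an $\Omega(\min\{\log T,\log\log n\})$ lower bound for component-stable \mpc{} algorithms.

Two kinds of separation between stable and unstable algorithms are known. For randomized algorithms, an independent set of size $\Omega(n/\Delta)$ can be found in $O(1)$ rounds, while stable algorithms conditionally need $\Omega(\log\log^* n)$~\cite{CDP21}. This problem is not locally checkable. For deterministic algorithms there are separations for \lcl{}s such as sinkless orientation~\cite{CDP21,BBF22}, but a randomized stable algorithm closes these gaps. In both cases, the unstable algorithm gains by agreeing globally on a good random seed.

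\subsection{Our Contributions}

We construct two \lcl{}s, $\Pi_1$ and $\Pi_2$, which are solvable on all graphs of maximum degree $6$. They lie in the two complexity regimes studied in~\cite{BLU21}. Table~\ref{tab} summarizes the bounds.

\result{\textbf{High-complexity regime.} $\Pi_1$ has \local{} complexity $\Theta(\sqrt n)$ and a deterministic $O(\log\log n)$-round \mpc{} algorithm with linear global memory. Under the 1-vs-2 cycles conjecture, randomized component-stable algorithms need $\Omega(\log n)$ rounds, even on planar graphs. (Theorems~\ref{thm:local}, \ref{thm:alg} and~\ref{thm:stable})}

\result{\textbf{Mid-complexity regime.} $\Pi_2$ has \local{} complexity $\Theta(\log n)$ and a deterministic $O(\log\log\log n)$-round \mpc{} algorithm with global memory $O(n^{1+\delta})$. Under the conjecture, randomized component-stable algorithms need $\Omega(\log\log n)$ rounds. (Theorems~\ref{thm:local}, \ref{thm:alg} and~\ref{thm:stable})}

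To our knowledge, these are the first \lcl{}s that separate randomized stable algorithms from general ones. Problem $\Pi_2$ shows unconditionally that the lower bound in the lifting theorem fails for general algorithms, even for \lcl{}s. Choosing a good seed cannot produce these speedups, because our stable lower bounds still hold with $n^\gamma$ bits of arbitrary advice about the whole input, for any constant $\gamma<1$.

Our \local{} lower bounds hold for all \emph{non-signaling} outcomes, which include quantum algorithms with shared entanglement. Relative to this measure, we prove a lifting theorem that needs no stability.

\result{\textbf{The limit of the speedup.} Under the conjecture, every low-space \mpc{} algorithm for an \lcl{} with non-signaling locality $T(\cdot)$ needs $\Omega(\log T(m))$ rounds, where $m=\lfloor \log n/(\log\log n)^2\rfloor$. (Theorem~\ref{thm:all})}

Both $\Pi_1$ and $\Pi_2$ meet this bound, so the exponential loss in the instance size is necessary.

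Finally, we consider \emph{order compression}: replace $O(\log n)$-bit numbers on the nodes by numbers in $\{1,\dots,n\}$, preserving the order along every edge. This problem is locally checkable, although its labels are too long for an \lcl. Sorting solves it in $O(1)$ rounds, while stable algorithms conditionally need $\Theta(\log n)$ rounds on disjoint unions of paths (Theorem~\ref{thm:order}).

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Problem & \local{}, shared randomness & stable \mpc & general \mpc\\
\hline
$\Pi_1$ & $\Theta(\sqrt n)$ & $\Theta(\log n)$ & $\Theta(\log\log n)$\\
$\Pi_2$ & $\Theta(\log n)$ & $\Theta(\log\log n)$ & $\Theta(\log\log\log n)$\\
Order compression on paths & $\Theta(n)$ & $\Theta(\log n)$ & $O(1)$\\
\hline
\end{tabular}
\caption{Round complexities, allowing polynomial global memory. The \mpc{} lower bounds assume Conjecture~\ref{conj}. All other bounds are unconditional.}
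\label{tab}
\end{table}

The problems $\Pi_1$ and $\Pi_2$ are designed for the separation, and their hard instances contain cycles. We do not settle whether an \lcl{} on forests separates randomized stable algorithms from general ones.

\subsection{Key Techniques and Roadmap}

Consider the following game on a huge $6$-regular graph $\Gamma$ of high girth. Two distant players each receive one endpoint of an edge. Each claims at most two edges at the vertex received, and the given edge must be claimed. Without communication, they win on a random edge with probability at most $2/3$.

An \mpc{} algorithm faces at most $n$ such games at once. The edges occurring in them form a small subgraph of $\Gamma$, which is sparse because the girth is high. So there is a strategy that wins all the games that are present. The algorithm computes it by grouping players with equal inputs, and it never learns who plays with whom. A stable algorithm needs a strategy that does not depend on which other games are present. Such a strategy must pass information between the players, and this solves a connectivity problem.

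Section~\ref{sec:cayley} constructs $\Gamma$ and computes the strategy. Section~\ref{sec:problems} encodes the game as an \lcl{} by writing vertices of $\Gamma$ in the columns of a grid. This raises two difficulties. First, the algorithm has no time to read a whole column. We therefore use matrices modulo powers of two, whose low-order digits already form a game of the same kind. Second, short columns describe a small $\Gamma$, which the input could contain entirely. We therefore tie the width of a grid to its height, so that the players are close whenever $\Gamma$ is small.

Section~\ref{sec:alg} gives the fast algorithms and Section~\ref{sec:lower} the conditional lower bounds. Section~\ref{sec:order} treats order compression.

\subsection{Further Related Work}

Balliu et al.~\cite{BGK25} gave an \lcl{} whose \local{} complexity drops from $\Omega(\sqrt n)$ to $O(\log n)$ with shared randomness. We borrow from them the use of grids that must be at least as tall as they are wide. Waiving a constraint by pointing to a defect in the input is a standard device; see, e.g.,~\cite{BBOS20}. High-girth graphs without a global solution go back to Linial's bound for coloring trees~\cite{Lin92}. In our construction, the vertices of that graph are the possible inputs of a player.

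Our reductions follow~\cite{GKU19} in laying two locally identical graphs along the paths of a connectivity instance. They follow~\cite{GKU19,BDE19} in iterating an algorithm for short paths. On forests, every solvable \lcl{} can be solved in time logarithmic in the diameter~\cite{BLM23}. Unconditional superconstant lower bounds with polynomial global memory face a barrier from circuit complexity~\cite{RVW18}. Theorem~\ref{thm:all} gives nothing for problems such as coloring cycles, which have constant non-signaling and even constant quantum locality~\cite{HL16,FLS26}.

\section{Preliminaries}

Logarithms are binary, $[m]=\{1,\dots,m\}$, and $n$ is sufficiently large. The distance between two distributions is their total variation distance. Graphs are simple and carry input labels on nodes and half-edges.

\begin{definition}[\lcl]
An \lcl{} consists of a constant degree bound, finite input and output alphabets, a constant radius, and a set of allowed labeled neighborhoods of that radius. A solution gives each node an output label so that every neighborhood is allowed.
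\end{definition}

For a tuple $S$ of nodes of $G$, the \emph{$D$-view} of $(G,S)$ is the subgraph induced by the nodes at distance at most $D$ from $S$, with its inputs and with $S$ marked.

\begin{definition}[Non-signaling locality~\cite{GKM09,AF14}]
An \emph{outcome} assigns to each input graph $G$ on node set $[m]$ a distribution $p_G$ over output labelings. It has \emph{locality} $D$ if $p_G$ and $p_{G'}$ have the same marginal on $S$ whenever $(G,S)$ and $(G',S)$ have identical $D$-views. We write $\ns_\Pi(m)$ for the least locality of an outcome that solves $\Pi$ with probability at least $1-1/m$ on every $G$.
\end{definition}

A $(D-1)$-round \local{} algorithm produces an outcome of locality $D$, even if it uses shared randomness or entanglement.

\begin{definition}[Component stability~\cite{GKU19,CDP21}]
An \mpc{} algorithm is \emph{component-stable} if the output of each node $v$ is determined by $n$, the maximum degree, the seed, and the component of $v$ with its inputs and IDs and with $v$ marked.
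\end{definition}

We also use a more permissive notion. An algorithm is \emph{stable with $b$ bits of advice} if all machines receive an extra $b$-bit string, and the algorithm is component-stable for each fixed string. It solves a problem if, on every input, with probability at least $2/3$ over the seed, some string leads to a correct output.

We use the 1-vs-2 cycles conjecture with polynomially many machines, as in~\cite{GKU19}.

\begin{conjecture}\label{conj}
For all constants $\delta<1$ and $c$ there is $\varepsilon>0$ such that the following holds for all large even $n$. Any randomized, possibly non-uniform, algorithm with $n^c$ machines of memory $n^\delta$ needs $\varepsilon\log n$ rounds to distinguish an $n$-cycle from two $n/2$-cycles with probability $2/3$.
\end{conjecture}

\section{Orienting Small Subgraphs of a Cayley Graph}\label{sec:cayley}

In this section we define the graph of the game and compute a strategy for any $n$ of its vertices. The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group~\cite{San47}. Hence so do
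\[
B,\qquad ABA^{-1}=\begin{pmatrix}5&-8\\2&-3\end{pmatrix},\qquad A^{-1}BA=\begin{pmatrix}-3&-8\\2&5\end{pmatrix}.
\]
Let $\cS$ consist of these three matrices and their inverses. Each is congruent to the identity $I$ modulo $2$, and has absolute row and column sums at most $13$.

Let $\GG_h$ be the group of $2\times2$ matrices over $\mathbb Z/2^h$ that are congruent to $I$ modulo $2$. Let $\Gamma_h$ have vertex set $\GG_h$ and edges $\{X,Xs\}$ for $s\in\cS$.

\begin{lemma}\label{lem:orient}
Let $h=16\lceil\log n\rceil$, and let $Q$ be a subgraph of $\Gamma_h$ with at most $n$ vertices. We can deterministically compute sets $P(X)\subseteq\cS$ of size at most $2$ such that every edge $\{X,Xs\}$ of $Q$ has $s\in P(X)$ or $s^{-1}\in P(Xs)$. This takes
\begin{enumerate}
\item[(a)] $O(\log\log n)$ rounds with global memory $O(n)$, or
\item[(b)] $O(1)$ rounds with global memory $O(n^{1+\delta})$.
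\end{enumerate}
\end{lemma}

\begin{proof}
We bound the girth as Margulis did~\cite{Mar82}. A reduced word of length $\ell\ge1$ over $\cS$ is an integer matrix $M\ne I$. The entries of $M-I$ have absolute value at most $13^\ell+1<16^\ell$. So $M\not\equiv I\pmod{2^h}$ if $\ell\le h/4$. Thus $\Gamma_h$ is simple and $6$-regular, and its girth exceeds $4\lceil\log n\rceil$.

A graph with average degree $d\ge2$ and girth at least $2r+1$ has more than $(d-1)^r$ vertices~\cite{AHL02}. Since $(3/2)^{2\log n}>n$, every nonempty subgraph of $Q$ has average degree below $5/2$. Fewer than $5/6$ of its vertices therefore have degree at least $3$.

We peel $Q$ as in~\cite{BE10}. In each \emph{step}, every vertex $X$ of current degree at most $2$ puts into $P(X)$ those $s$ for which $\{X,Xs\}$ is still present, and is then deleted. Every edge is claimed by an endpoint that is deleted first. Each step multiplies the number of vertices by at most $5/6$.

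A vertex is named by $O(1)$ words, and its $r$-hop neighborhood has size $O(7^r)$. A vertex that knows this neighborhood in the current graph can compute its own behavior in the next $r$ steps. We call these $r$ steps a \emph{batch}.

For (a), we interleave peeling and exponentiation as in~\cite[Section 5]{BLU21}, starting with $r=1$. After a batch, deleted vertices notify their neighborhoods. Distances only grow, so each survivor then knows its new $r$-hop neighborhood. A phase consists of $22$ batches and takes $O(1)$ rounds. As $(6/5)^{11}>7$, it divides the number of vertices by at least $7^{2r}$. If $7^{2r}\le n^\delta$, each survivor next collects the neighborhoods of all vertices it sees, and we double $r$. This needs $O(7^{2r})$ words per survivor, and hence $O(n)$ in total. After $O(\log\log n)$ phases we have $7^{2r}>n^\delta$, and $O(1/\delta)$ further phases finish.

For (b), let $r=\lfloor\delta\log_7 n\rfloor$. From its name alone, a vertex can list the $O(n^\delta)$ edges of $\Gamma_h$ within distance $r$. It looks up in $O(1)$ rounds which of them are currently present, and then executes a batch. After $O(1/\delta)$ batches no vertex remains.
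\end{proof}

\section{The Problems and Their Locality}\label{sec:problems}

We define $\Pi_\lambda$ for $\lambda\in\{1,2\}$ and prove the following.

\begin{theorem}\label{thm:local}
The deterministic \local{} complexity and the non-signaling locality are both $\Theta(\sqrt n)$ for $\Pi_1$, and both $\Theta(\log n)$ for $\Pi_2$. With polynomial global memory, component-stable algorithms solve $\Pi_1$ in $O(\log n)$ rounds and $\Pi_2$ in $O(\log\log n)$ rounds.
\end{theorem}

\subsection{Problem Definitions}

\paragraph{Input.} The input is any graph of maximum degree $6$. Each half-edge has a label from one of three opposite pairs: up/down, right/left and jump/back. We write $\up(u)=v$ and $\dn(v)=u$ if the edge $\{u,v\}$ is the only one labeled up at $u$ and the only one labeled down at $v$. The other two pairs define partial injections in the same way.

A \emph{base node} is a node $u$ for which $\dn(u)$ is undefined. Its \emph{column} is $u_0=u$, $u_1=\up(u_0)$, and so on. Columns are disjoint finite paths. If $\lambda=1$, or if $u$ is a base node, we redefine $\jump(u):=\up(u)$.

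Each node $u$ also carries a \emph{digit} $x_u\in\{0,1\}^{2\times2}$, a \emph{carry} $c_u\in\{-14,\dots,14\}^{2\times2}$, a \emph{move} $s_u\in\cS\cup\{I\}$, and a bit saying whether it is \emph{flagged}. We call $u$ \emph{sound} if all of the following hold.
\begin{enumerate}
\item[(S1)] If $u$ is a base node, then $x_u=I$, $c_u=0$ and $u$ is flagged.
\item[(S2)] If $w=\rt(u)$ exists, then $\up(u)$ exists exactly when $\up(w)$ does. In that case $\rt(\up(u))=\up(w)$ and $s_{\up(u)}=s_u$.
\item[(S3)] If $w=\rt(u)$ exists, then the integer matrix $x_us_u+c_u-x_w$ has even entries. It equals $2c_{\up(u)}$ if $\up(u)$ exists.
\item[(S4)] If $u$ is flagged and $w=\rt(u)$ exists, then $\jump(w)$ exists and is flagged.
\item[(S5)] If $\lambda=2$ and $\up(u)$ exists, then $\jump(\up(u))$ and $\up(\up(\jump(u)))$ are equal or both undefined.
\end{enumerate}
There is no promise that nodes are sound.

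\paragraph{Output.} Each node $u$ outputs a set $P_u\subseteq\cS$ of size at most $2$, and may raise an \emph{alarm}. A \emph{pair} $(u,w)$ consists of two base nodes with $w=\rt(u)$. The constraints are as follows.
\begin{enumerate}
\item[(O1)] If a sound node $u$ raises an alarm, then $\up(u)$ exists and raises an alarm.
\item[(O2)] Let $(u,w)$ be a pair in which $u$ raises no alarm. If $s_u=I$, then $P_u=P_w$. Otherwise $s_u\in P_u$ or $s_u^{-1}\in P_w$.
\end{enumerate}
All alphabets are finite and all conditions have constant radius, so $\Pi_\lambda$ is an \lcl.

\subsection{Structure of an Input}

Fix a reading depth $h\ge1$. A pair $(u,w)$ is \emph{binding} if the lowest $h$ nodes in the column of $u$, or all of them if there are fewer, are sound. A binding pair is \emph{tall} if that column has at least $h$ nodes, and \emph{short} otherwise. The binding pairs form disjoint paths and cycles, which we call \emph{chains}. A base node $v$ whose column has at least $h$ nodes has the \emph{value} $X_v=\sum_{j<h}2^jx_{v_j}\bmod 2^h$.

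Let $f(0)=0$ and $f(i+1)=\lambda f(i)+1$. Thus $f(i)=i$ for $\lambda=1$, and $f(i)=2^i-1$ for $\lambda=2$.

\begin{lemma}\label{lem:structure}
\leavevmode
\begin{enumerate}
\item[(a)] Let $u$ be a base node such that $u_j$ exists and $u_0,\dots,u_{j-1}$ are sound. Then $\jump(u_j)$ and $u_{\lambda j+1}$ are equal or both undefined. For $\lambda=2$, the node $u_j$ is reached from $u$ by a word over $\{\up,\jump\}$ that depends only on $j$ and has length at most $2\log(j+1)$.
\item[(b)] The pairs of a chain are all tall or all short.
\item[(c)] If $(u,w)$ is tall, then $X_u\in\GG_h$ and $X_w=X_us_u$ in $\GG_h$.
\item[(d)] A short chain is a path. It has at most $h$ pairs if $\lambda=1$, and at most $1+\log h$ pairs if $\lambda=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is immediate for $\lambda=1$, and follows from (S5) by induction for $\lambda=2$. For the second, reach $u_{2i+1}$ from $u_i$ by $\jump$, and $u_{2i+2}$ from $u_i$ by $\jump$ followed by $\up$.

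(b) Let $(u,w)$ be binding. By (S2) and induction on $j<h$, the node $u_j$ exists exactly when $w_j$ does, and then $\rt(u_j)=w_j$ and $s_{u_j}=s_u$. So both columns have at least $h$ nodes, or neither has.

(c) By (S1), $X_u\equiv I\pmod 2$ and $c_{u_0}=0$. By (S3),
\[
\sum_{j<h}2^j\bigl(x_{u_j}s_u+c_{u_j}-x_{w_j}\bigr)\equiv\sum_{j<h-1}2^{j+1}c_{u_{j+1}}\pmod{2^h}.
\]
The carries cancel, which leaves $X_us_u\equiv X_w$.

(d) Let $u^0,\dots,u^\ell$ be a rightward walk along short pairs. The columns of $u^0,\dots,u^{\ell-1}$ are entirely sound. By (S1), (S4) and (a), induction shows that $u^i_{f(i)}$ exists and is flagged for all $i<\ell$. Hence $f(\ell-1)<h$. This gives the two bounds and excludes cycles.
\end{proof}

All of our algorithms use the following two rules.

\emph{Alarm rule.} If one of the lowest $h$ nodes of a column is unsound, then the first such node and all nodes below it raise an alarm. No other node does. This satisfies (O1), and it satisfies (O2) for every pair that is not binding.

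\emph{Chain rule.} A node $v$ of a chain walks to the right along the chain until it meets a pair $(u,w)$ with $s_u\neq I$, where $u=v$ is allowed. It outputs $\{s_u\}$, or $\emptyset$ if there is no such pair. This satisfies (O2) on the chain.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:local}]
Apply the alarm rule, and apply the chain rule to every chain. All remaining sets $P_u$ are empty.

In \local{}, take $h=\lceil\sqrt n\rceil$ for $\lambda=1$. A tall chain has at most $n/h$ nodes because columns are disjoint, and a short chain has at most $h$ pairs. So $O(\sqrt n)$ rounds suffice. For $\lambda=2$, take $h=n$. Then no pair is tall, and $O(\log n)$ rounds suffice by Lemma~\ref{lem:structure}(a) and (d).

In \mpc{}, take $h=n$, so that the output of a node depends only on its component. For $\lambda=1$, pointer doubling along columns and chains takes $O(\log n)$ rounds. For $\lambda=2$, tabulate where each word of length at most $2\log(n+1)$ over $\{\up,\jump\}$ leads from each node. The table has polynomial size, and doubling the word length builds it in $O(\log\log n)$ rounds. By Lemma~\ref{lem:structure}(a), it identifies each column up to its end or its first unsound node. Chains have length $O(\log n)$, so the chain rule takes $O(\log\log n)$ more rounds.
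\end{proof}

\subsection{Hard Instances}

Let $W\ge8$ be even and $k=f(W-1)+1$. For $X\in\GG_k$ and $s\in\cS$, the instance $G(X,s)$ is the grid with columns $0,\dots,W-1$ and rows $0,\dots,k-1$, with the natural half-edge labels and the following data.
\begin{itemize}
\item If $\lambda=2$, each column has a jump edge from row $j$ to row $2j+1$ whenever $j\ge1$ and $2j+1<k$.
\item The left $W/2$ columns hold the binary digits of $X$, and the others those of $Xs$. The least significant digit is in row $0$.
\item Column $W/2-1$ has move $s$, and its carries are determined by (S1) and (S3). All other columns have move $I$ and zero carries.
\item The node in column $i$ and row $j$ is flagged if $j\le f(i)$.
\end{itemize}
The carries are those of ordinary binary multiplication. They stay in range because $(13+14+1)/2=14$. Every node is sound. The instance has $W^2$ nodes for $\lambda=1$, and $W2^{W-1}$ nodes for $\lambda=2$. Let $L$ and $R$ be its leftmost and rightmost base nodes.

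\begin{lemma}\label{lem:game}
Assign a distribution over output labelings to each $G(X,s)$. Suppose that the output is correct with probability at least $3/4$ when $X$ and $s$ are uniform. Then there are two instances and a node $v\in\{L,R\}$ such that $v$ has identical $(W/2-2)$-views in them, but its two output distributions are at distance at least $1/24$.
\end{lemma}

\begin{proof}
By (O1), a correct output has no alarms. By (O2), it has $s\in P_L$ or $s^{-1}\in P_R$. For $a\in\cS$, define
\[
\alpha(X,s,a)=\Pr[a\in P_L\text{ in }G(X,s)],\qquad
\beta(Y,s,a)=\Pr[a^{-1}\in P_R\text{ in }G(Ys^{-1},s)].
\]
Let $X,Y,s,s'$ be independent and uniform. Then $(Ys^{-1},s)$ is uniform too, so
\[
\E\,\alpha(X,s,s)+\E\,\beta(Y,s,s)\ge3/4 .
\]
Output sets contain at most two of the six matrices. Hence $\E\,\alpha(X,s',s)\le1/3$ and $\E\,\beta(Y,s',s)\le1/3$. So, for some choice of the arguments, $\alpha(X,s,s)-\alpha(X,s',s)$ or $\beta(Y,s,s)-\beta(Y,s',s)$ is at least $1/24$. The $(W/2-2)$-view of $L$ in $G(X,s)$ depends only on $X$, and that of $R$ in $G(Ys^{-1},s)$ only on $Y$.
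\end{proof}

Take the largest $W$ for which the instances have at most $n$ nodes, and pad them with isolated nodes. Lemma~\ref{lem:game} gives $\ns_{\Pi_\lambda}(n)>W/2-2$. This completes the proof of Theorem~\ref{thm:local}.

\section{Fast Algorithms in the High- and Mid-Complexity Regimes}\label{sec:alg}

\begin{theorem}\label{thm:alg}
There are deterministic low-space \mpc{} algorithms that solve
\begin{enumerate}
\item[(a)] $\Pi_1$ in $O(\log\log n)$ rounds with global memory $O(n)$, and
\item[(b)] $\Pi_2$ in $O(\log\log\log n)$ rounds with global memory $O(n^{1+\delta})$.
\end{enumerate}
\end{theorem}

Set $h=16\lceil\log n\rceil$. Both algorithms consist of the following steps.
\begin{enumerate}
\item Each base node reads its column until the column ends, an unsound node appears, or $h$ nodes have been read. This identifies the tall and short pairs. Apply the alarm rule.
\item Apply the chain rule to the short chains.
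\item For each tall pair $(u,w)$, node $u$ computes $X_u$ and sends $X_w=X_us_u$ to $w$. Let $Q$ have these values as vertices, with an edge $\{X_u,X_w\}$ for each tall pair with $s_u\ne I$. Equal values are a single vertex, \emph{even if they come from different components}.
\item Apply Lemma~\ref{lem:orient} to $Q$. Each node $v$ of a tall chain outputs $P_v=P(X_v)$. All remaining sets are empty.
\end{enumerate}

\paragraph{Correctness.} The two rules take care of (O1), and of (O2) for all pairs that are not tall. By Lemma~\ref{lem:structure}(b), no node is assigned a set twice. By Lemma~\ref{lem:structure}(c), $Q$ is a subgraph of $\Gamma_h$ with at most $n$ vertices. Consider a tall pair $(u,w)$. If $s_u=I$, then $X_u=X_w$ and so $P_u=P_w$. Otherwise Lemma~\ref{lem:orient} gives $s_u\in P_u$ or $s_u^{-1}\in P_w$.

\paragraph{Runtime and memory for $\Pi_1$.} Soundness is computed in $O(1)$ rounds. In Step 1, after $i$ doublings, each node $u$ stores $\up^{2^i}(u)$ together with the digits and soundness bits of the $2^i$ nodes starting at $u$, as far as they exist. We need $\lceil\log h\rceil=O(\log\log n)$ doublings. The stored strings have $O(h)$ bits, which is $O(1)$ words. Since $\up$ is injective, a node receives at most one request per doubling.

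Doubling along $\dn$ tells each of the lowest $h$ nodes of a column its base node and its position. It can then look up whether to raise an alarm. Step 2 is pointer doubling along paths of length at most $h$. Step 3 is done by sorting, and Step 4 uses Lemma~\ref{lem:orient}(a). Every step takes $O(\log\log n)$ rounds and $O(n)$ words.

\paragraph{Runtime and memory for $\Pi_2$.} By Lemma~\ref{lem:structure}(a) and (d), Steps 1 and 2 depend only on neighborhoods of radius $O(\log h)=O(\log\log n)$. These have polylogarithmic size. Graph exponentiation collects them in $O(\log\log\log n)$ rounds with $n\log^{O(1)}n$ words. Steps 3 and 4 take $O(1)$ rounds and $O(n^{1+\delta})$ words by Lemma~\ref{lem:orient}(b). This proves Theorem~\ref{thm:alg}.

\section{Conditional Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:stable}
Assume Conjecture~\ref{conj}, and let $\gamma\in(0,1)$ be constant. A low-space \mpc{} algorithm that is stable with $n^\gamma$ bits of advice needs $\Omega(\log n)$ rounds for $\Pi_1$ and $\Omega(\log\log n)$ rounds for $\Pi_2$. For $\Pi_1$ this holds on disjoint unions of square grids and isolated nodes.
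\end{theorem}

\begin{theorem}\label{thm:all}
Assume Conjecture~\ref{conj}. Let $\Pi$ be an \lcl{} that is solvable on all graphs within its degree bound, and let $m=\lfloor\log n/(\log\log n)^2\rfloor$. Every low-space \mpc{} algorithm for $\Pi$ needs $\Omega(\log\ns_\Pi(m))$ rounds. In particular, $\Pi_1$ needs $\Omega(\log\log n)$ rounds and $\Pi_2$ needs $\Omega(\log\log\log n)$ rounds.
\end{theorem}

Both proofs use one reduction, which turns a signal across distance $D$ into a way of following $D$ pointers.

\subsection{From Signals to Connectivity}

Let $\cA$ take $t$ rounds on $n$-node inputs, with local memory $O(n^\delta)$. To \emph{run $\cA$ at random} on a graph $U$, draw a fresh seed and independent uniform IDs from $[n^3]$. Lay out the input in order of IDs, and run $\cA$. If two IDs coincide, which has probability below $1/n$, all nodes output a fixed default label instead. The resulting distribution is invariant under isomorphisms of $U$. Put $N=4\lceil n^{(1+\delta)/2}\rceil$.

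\begin{lemma}\label{lem:signal}
Assume Conjecture~\ref{conj}. Let $(G,S)$ and $(G',S')$ have isomorphic $D$-views, where $2\le D\le\sqrt n$ and $|S|\le\log n$. Let $U$ be an $n$-node disjoint union of $N$ copies of $G$, $N$ copies of $G'$, and some other graph. Run $\cA$ at random on $U$. Let $p$ be the output distribution on $S$ in a copy of $G$, and $p'$ the one on $S'$ in a copy of $G'$. If $p$ and $p'$ are at distance at least $1/n$, then $t=\Omega(\log D)$. The hidden constant depends only on the memory bounds of $\cA$.
\end{lemma}

\begin{proof}
We first compute $\sigma=\pi_D\circ\dots\circ\pi_1$ for given permutations $\pi_1,\dots,\pi_D$ of $[N]$, in $t+O(1)$ rounds. We hard-wire $U$ and an event whose probabilities under $p$ and $p'$ differ by at least $1/n$.

Identify the two views, and let $V_\ell$ be the set of nodes at distance $\ell$ from $S$. Edges inside the view join equal or consecutive layers. Edges leaving the view start in $V_D$. For a function $g:[N]\to\{0,1\}$, build the following graph in $O(1)$ rounds.
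\begin{enumerate}
\item Take $N$ copies of each of $G[V_0],\dots,G[V_D]$. Join copy $i$ of $V_{\ell-1}$ to copy $\pi_\ell(i)$ of $V_\ell$ as in $G$.
\item If $g(i)=0$, attach the part of $G$ outside the view to copy $i$ of $V_D$, and add a separate copy of $G'$. If $g(i)=1$, do the same with $G$ and $G'$ exchanged.
\item Add the remaining part of $U$.
\end{enumerate}
The result is always isomorphic to $U$. Copy $i$ of $V_0$ lies in a copy of $G$ if $g(\sigma(i))=0$, and in a copy of $G'$ otherwise. When we run $\cA$ at random, the outputs there have distribution $p$ or $p'$ accordingly.

Perform $O(n^2\log n)$ independent runs in parallel, and count for each $i$ how often the event occurs. By Hoeffding's inequality, this determines all bits $g(\sigma(i))$ with probability $1-n^{-3}$. Doing this in parallel for each of the $O(\log N)$ binary digit functions $g$ determines $\sigma$.

Now take a 1-vs-2 cycles instance on $\nu=N/2$ nodes. Let $\pi$ permute its $N$ directed edges by sending $(u,v)$ to $(v,w)$ with $w\ne u$. The instance has two cycles exactly when $\pi^{\nu/2}$ is the identity. We compute this power by Horner's rule in base $D$. Each update $\rho\mapsto\rho^D\circ\pi^a$ with $0\le a<D$ needs three calls to the procedure above, padded with identities.

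In total we use $O(t\log N/\log D)$ rounds and polynomially many machines, and we succeed with probability $1-o(1)$. The local memory is $O(\nu^{2\delta/(1+\delta)})$, and $2\delta/(1+\delta)<1$. Conjecture~\ref{conj} gives $t=\Omega(\log D)$.
\end{proof}

\subsection{Component-Stable Algorithms}

Fixing the seed and the advice gives a deterministic stable algorithm. For given $n$ and maximum degree, it assigns an output to every component with distinct IDs. Let $p_G$ be the resulting output distribution on a graph $G$ when the IDs are independent and uniform. A component with a repeated ID gets the default label. If we run the algorithm at random on any graph with these parameters that has $G$ as a union of components, then the output distribution on $G$ is within $1/n$ of $p_G$. In each application below, all graphs have the same maximum degree.

\begin{lemma}\label{lem:advice}
Suppose that $\cA$ solves a locally checkable problem and is stable with $n^\gamma$ bits of advice. Let $\mu$ be a distribution over labelings of a connected graph with $m=o(n^{1-\gamma})$ nodes. Then, for some seed and advice, an output drawn from $p_G$ with $G\sim\mu$ is correct with probability $1-o(1)$.
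\end{lemma}

\begin{proof}
Take $K=\lfloor n/m\rfloor$ independent samples from $\mu$, pad with isolated nodes, and draw independent IDs. By averaging, for some seed and advice, the probability that all IDs are distinct and the output is correct is at least $2^{-n^\gamma-1}$. By stability, the events ``component $i$ has distinct IDs and a correct output'' are independent and have a common probability $q$. So $q^K\ge2^{-n^\gamma-1}$, and hence $q=1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\theta=\min\{1-\delta,1-\gamma\}/4$. Choose the largest even $W$ for which $G(X,s)$ has at most $n^\theta$ nodes. Fix a seed and advice by applying Lemma~\ref{lem:advice} to a uniformly random $G(X,s)$.

Lemma~\ref{lem:game}, applied to the distributions $p_{G(X,s)}$, gives two instances and a node $v$. The node has identical $D$-views in them for $D=W/2-2$, and its output distributions are at distance at least $1/24$. Let $U$ consist of $N$ copies of each instance and isolated nodes. The copies fit because $2Nn^\theta\le n$. In a random run on $U$, the distance is still at least $1/24-2/n$. Lemma~\ref{lem:signal} gives $t=\Omega(\log W)$. Finally, $W=n^{\Omega(1)}$ for $\Pi_1$ and $W=\Omega(\log n)$ for $\Pi_2$.
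\end{proof}

\subsection{General Algorithms}

Without stability, the output on $G$ depends on the rest of the input. We fix the rest by putting all small graphs into a single input.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We may assume that $D:=\ns_\Pi(m)-1\ge2$. Solving each component separately shows that $D\le m$. We may also assume that $\cA$ fails with probability at most $1/n$: run $O(\log n)$ copies in parallel, check them in $O(1)$ rounds, and keep a correct one.

There are $2^{O(m\log m)}=n^{o(1)}$ input graphs on node set $[m]$. Let $U$ consist of $N$ copies of each, padded to $n$ nodes with isolated nodes. Let $p_G$ now denote the output distribution on a copy of $G$ when $\cA$ is run at random on $U$. It is correct with probability at least $1-2/n$.

If some $(G,S)$ and $(G',S)$ have identical $D$-views and marginals at distance at least $1/n$, then Lemma~\ref{lem:signal} proves the theorem. Suppose that there are none. We turn $(p_G)$ into an outcome of locality $D$.

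Identify the output alphabet with $\mathbb Z_q$. For a character $\chi$ of $\mathbb Z_q^m$, let $\widehat p_G(\chi)$ be its expectation under $p_G$, and let $S_\chi$ be the set of coordinates on which it depends. For every set $S$ and every possible $D$-view of $S$, fix one representative graph. Replace $\widehat p_G(\chi)$ by $\widehat p_{G^*}(\chi)$, where $G^*$ represents the $D$-view of $(G,S_\chi)$. Each coefficient changes by at most $2/n$.

Fourier inversion gives a function $\widetilde p_G$ of total mass $1$ that is pointwise within $2/n$ of $p_G$. It is real, because $S_\chi=S_{\bar\chi}$. Its marginal on $S$ is determined by the coefficients with $S_\chi\subseteq S$. These depend only on the $D$-view of $S$, since that view determines the $D$-view of every subset of $S$. Therefore
\[
\frac{\widetilde p_G+2/n}{1+2q^m/n}
\]
is a probability distribution, and these distributions form an outcome of locality $D$. It fails with probability at most $2/n+4q^m/n\le1/m$, because $q^m=n^{o(1)}$. This contradicts the choice of $D$.

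The bounds for $\Pi_1$ and $\Pi_2$ now follow from Theorem~\ref{thm:local}.
\end{proof}

\section{Order Compression on Paths}\label{sec:order}

In \emph{order compression}, each node $v$ receives an integer $x_v$ with $b=32\lceil\log n\rceil$ bits and outputs $y_v\in[n]$. For every edge $\{u,v\}$, the differences $y_u-y_v$ and $x_u-x_v$ must be both negative, both zero or both positive.

\begin{theorem}\label{thm:order}
Order compression has a deterministic $O(1)$-round low-space \mpc{} algorithm with linear global memory. On disjoint unions of paths, it takes $\Theta(n)$ rounds in \local{} with shared randomness, and it has a stable $O(\log n)$-round \mpc{} algorithm. Under Conjecture~\ref{conj}, stable low-space algorithms need $\Omega(\log n)$ rounds on these graphs, even with $n^\gamma$ bits of advice for a constant $\gamma\in(0,1)$.
\end{theorem}

We use the following distribution over pairs $x<x'$. Choose $j\in[b]$ and $w\in\{0,1\}^{j-1}$ uniformly. Then choose $x$ and $x'$ independently and uniformly among the numbers whose most significant bits are $w0$ and $w1$, respectively.

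\begin{lemma}\label{lem:entropy}
Let $(\mu_x)$ be any family of distributions on $[n]$. Draw $(x,x')$ as above, and then $y\sim\mu_x$ and $y'\sim\mu_{x'}$ independently. Then $\Pr[y<y']\le3/4$.
\end{lemma}

\begin{proof}
Let $\nu_w$ be the average of $\mu_x$ over all $x$ with prefix $w$. Let $\tau_w$ be the distance between $\nu_{w0}$ and $\nu_{w1}$. Given $w$, the outputs are independent with these two distributions. Two independent samples from one distribution are increasing with probability at most $1/2$. Hence $\Pr[y<y']\le1/2+\E\tau_w$.

Let $Z$ be a uniform $b$-bit number and $Y\sim\mu_Z$. Both $\nu_{w0}$ and $\nu_{w1}$ are at distance $\tau_w/2$ from $\nu_w$. The chain rule for mutual information and Pinsker's inequality give
\[
\ln n\ \ge\ I(Z;Y)=\sum_{j=1}^{b}I(Z_j;Y\mid Z_{<j})\ \ge\ \frac b2\,\E\tau_w^2 .
\]
So $\E\tau_w\le\sqrt{2\ln n/b}\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
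For the $O(1)$-round algorithm, sort the inputs and let $y_v$ be the rank of $x_v$ among the distinct values. For the stable algorithm, identify the paths by pointer doubling and rank within each path. Ranking within each path also takes $O(n)$ rounds in \local.

Let $P(x,x')$ be a path whose first half holds $x$ and whose second half holds $x'$. Consider a \local{} algorithm with fewer than $n/2-2$ rounds on such a path with $n$ nodes. Fix the shared seed and draw independent IDs. The outputs of the two endpoints are then independent, with distributions $\mu_x$ and $\mu_{x'}$ from one family. By Lemma~\ref{lem:entropy}, the algorithm succeeds with probability at most $3/4+o(1)$.

For the stable lower bound, use paths with $2D+4$ nodes, where $D=\lfloor n^\theta\rfloor$ and $\theta$ is as in the proof of Theorem~\ref{thm:stable}. Fix a seed and advice by Lemma~\ref{lem:advice}. Let $G=P(x,x')$, and let $S$ be its two endpoints. Let $G'$ be the disjoint union of $P(x,x)$ and $P(x',x')$, and let $S'$ consist of one endpoint of each. The two $D$-views are isomorphic.

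On average over $(x,x')$, the outputs on $S$ are increasing with probability $1-o(1)$ under $p_G$. Under $p_{G'}$, the outputs on $S'$ are independent by stability. So they are increasing with probability at most $3/4$, by Lemma~\ref{lem:entropy}. Hence, for some $(x,x')$, the two distributions are at distance at least $1/5$. Apply Lemma~\ref{lem:signal} to $N$ copies each of $G$ and $G'$, padded with isolated nodes. This gives $t=\Omega(\log D)=\Omega(\log n)$.
\end{proof}

\end{document}
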